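\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lnorm}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\sphere}{\mathbb{S}^{d-1}}

\title{A Short Proof of Polynomial Learnability\\for Positive ReLU Networks}
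\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng proved that positive, bias-free ReLU networks of width $k$ can be learned agnostically under Gaussian inputs in fully polynomial time, with output width $O(k\log(2/\eps))$ and approximation factor $O(k^3\log^{9/2}(2k/\eps))$. We give a short, self-contained proof, which also lowers the factor to $O(k^2\log^{7/2}(2k/\eps))$. We keep the compressed Hermite moments and the Gaussian localization of the original argument and replace its other main components. Two eigenvector computations produce a candidate direction, together with a score that certifies closeness to a hidden direction. Pruning in order of score needs no guess of the approximation error. The network is then found by minimizing a convex upper bound on its error under a single norm constraint. The same lemmas recover Zheng's theorem for conditional means in the class, including the width $k+\min\{k,d\}$ and the linear dependence on the noise variance.
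\end{abstract}

\section{Introduction}
A positive sum of $k$ ReLU units with Gaussian inputs can be learned in time polynomial in the dimension, the width, and the inverse accuracy, however its hidden directions are arranged. This was shown by Zheng~\cite{zheng} and by Diakonikolas, Diakonikolas, Wang, and Zarifis~\cite{ddwz}. Zheng's main theorem is agnostic: the labels need only a bounded second moment, and the learner competes with the best width-$k$ approximation of their conditional mean. A companion theorem gives a narrower network when that mean belongs to the class. This paper gives a simpler proof of both statements.

As in~\cite{zheng}, moments of logarithmic order locate the hidden directions to a constant angle, localization repeats this at finer scales, and a convex program fits the network. We simplify the argument in three places.

First, the original decoder samples successive contractions of a tensor state. Its analysis requires concentration of a posterior distribution, a comparison of the ideal and perturbed sampling laws, and a frequency test. We maximize one observable biquadratic form in each of its two variables in turn. A value above the estimation error forces a hidden direction to be close to the output, so no further test is needed (Section~\ref{sec:decoder}).

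Second, the original algorithm guesses the approximation error on a grid, runs once for each guess, and validates the results. We sort the candidates by the value of the form and greedily keep at most $k$ separated ones. The trustworthy candidates come first in this order, whatever the error is, so one run suffices (Section~\ref{sec:localization}).

Third, the original convex program has a circular cone and a penalty weight for each center, both depending on its scale. We use the fact that a positive network lies above its linearization and that the gap is convex in the parameters. Penalizing the gap itself removes the cones and the weights (Section~\ref{sec:agnostic}).

\paragraph{Relation to prior work.}
Recursive compression of moment tensors is due to Liu and Li~\cite{liuli} and to Diakonikolas and Kane~\cite{dk}. We use the orthogonal version and the clipped complex Hermite estimators of~\cite{zheng}, with a different error bound in Lemma~\ref{lem:compression}. Gaussian localization appears in~\cite{dks,dkktz}. The alternation of localization and pruning is in~\cite{zheng,ddwz}, and Cao, Qi, and Wang~\cite{cqw} prune in order of a different score when learning mixtures of linear regressions. From~\cite{zheng} we also take the inverse localization map, the use of centers from all scales, the cubic wedge estimate that offsets the cost of localization, and the sparsification in Section~\ref{sec:conditional}. All of these are proved below in the form we need.

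Our decoder combines two familiar devices: random Gaussian contraction from tensor decomposition~\cite{hsss,mss}, and localizing matrices from the moment problem~\cite{lasserre}. The linearization is a gated ReLU network, as in~\cite{mishkin}. Other coarse decoders are given in~\cite{ddwz}, for exact labels or independent additive noise, and by Liu and Yan~\cite{liuyan}, for exact labels. We know of no earlier proof of the agnostic theorem other than that of~\cite{zheng}.

\section{Models and main results}
\label{sec:model}
Let $X\sim\N(0,I_d)$ and $\relu(z)=\max\{z,0\}$. The class $\F_k$ consists of the functions
\[
 f(x)=\sum_i a_i\relu(u_i^\top x),\qquad a_i>0,\quad \sum_i a_i\leq1,\quad u_i\in\sphere,
\]
with at most $k$ terms; the empty sum is allowed. We call $u_i$ an \emph{atom} of \emph{weight} $a_i$. For a square-integrable label $Y$, put
\[
 g(X)=\E[Y\mid X],\qquad \mathcal V=\E[(Y-g(X))^2],\qquad
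 \mathcal A_k=\min_{f\in\F_k}\Lnorm{g-f}^2,
\]
where $L^2$ refers to the law of $X$. The minimum exists because $\F_k$ is a continuous image of a compact parameter set, zero weights included. Every predictor $h\in L^2$ has risk
\[
 \mathcal R(h)=\E[(Y-h(X))^2]=\mathcal V+\Lnorm{g-h}^2.
\]
In both theorems, the learner receives $d,k\geq1$, $\eps\in(0,1]$, $\delta\in(0,1)$, and independent copies of $(X,Y)$.

\begin{theorem}[Agnostic model]
\label{thm:agnostic}
Given in addition only a number $B\geq\max\{1,\E Y^2\}$, a randomized algorithm computes a network $H\in\F_m$, $m\leq Ck\log(2/\eps)$, with $\poly(d,k,B,\eps^{-1},\log(2/\delta))$ samples and operations. These properties hold in every run. With probability at least $1-\delta$,
\[
 \mathcal R(H)\leq\mathcal V+Ck^2\log^{7/2}(2k/\eps)\,\mathcal A_k+\eps.
\]
\end{theorem}

This implies Theorem~2.1 of~\cite{zheng}, which is the same statement with the factor $Ck^3\log^{9/2}(2k/\eps)$. The next result is Theorem~2.2 of that paper.

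\begin{theorem}[Conditional-mean model]
\label{thm:conditional}
Suppose $g\in\F_k$ and a bound $\sigma^2\geq\mathcal V$ is given. A randomized algorithm computes $s\leq k$ directions, spanning a space of dimension $r\leq\min\{k,d\}$, and a network $h\in\F_{s+r}$ on these directions and their negatives, with $(1+\sigma^2)\poly(d,k,\eps^{-1},\log(2/\delta))$ samples and operations. These properties hold in every run; in particular, $h$ can be evaluated in $O(dk)$ operations. With probability at least $1-\delta$, $\Lnorm{h-g}^2\leq\eps$.
\end{theorem}

\paragraph{Computational model.}
As in~\cite{zheng}, the operations are exact arithmetic, comparisons, square roots, Gaussian draws, and symmetric eigendecompositions.

\paragraph{Notation.}
For vectors, matrices, and tensors, $\inner{\cdot}{\cdot}$ is the entrywise bilinear pairing and $\norm{\cdot}$ is the Euclidean (Frobenius) norm. The operator norm is $\norm{\cdot}_\op$. We measure the distance between unit vectors by the sine of their angle,
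\[
 D(u,v)=\sqrt{1-(u^\top v)^2}.
\]
The nonzero eigenvalues of $uu^\top-vv^\top$, if any, are $D(u,v)$ and $-D(u,v)$. Thus $D(u,v)=\norm{uu^\top-vv^\top}_\op$ satisfies the triangle inequality. We write $D(u,W)=\inf_{w\in W}D(u,w)$. The letter $C$ stands for universal constants, not always the same.

\section{Correlation queries and compressed moments}
\label{sec:moments}

\subsection{Queries and Hermite moments}
A \emph{test of size $\mu\geq1$} is a real random variable $\psi=\psi(X,Z)$ with $\E\psi^4\leq\mu$, where $Z$ is an auxiliary standard Gaussian vector independent of $(X,Y)$. A \emph{query to $g$} with tolerance $\xi\in(0,1]$ asks for a number within $\xi$ of $\E[g(X)\psi]$. Our algorithms use the examples only to answer queries.

\begin{lemma}[Answering a query]
\label{lem:query}
Suppose $\E Y^2\leq B$ and $\Lnorm g^2\leq B_0$, where $B,B_0\geq1$. A query of size $\mu$ and tolerance $\xi$ can be answered, with failure probability at most $\omega$, from $O(BB_0\mu\xi^{-4}\log(2/\omega))$ examples and as many evaluations of the test.
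\end{lemma}

\begin{proof}
Let $\bar\psi$ be $\psi$ clipped to $[-\lambda,\lambda]$, with $\lambda=2\sqrt{B_0\mu}/\xi$. Since $|\psi-\bar\psi|\leq\psi^2/\lambda$, Cauchy--Schwarz shows that $\E[Y\bar\psi]=\E[g(X)\bar\psi]$ is within $\xi/2$ of $\E[g(X)\psi]$. The variance of $Y\bar\psi$ is at most $B\lambda^2$. The median of $O(\log(2/\omega))$ averages, each over $O(B\lambda^2/\xi^2)$ examples, estimates its mean to within $\xi/2$ with the required probability.
\end{proof}

For the rest of this section and the next, $g$ may be any function in $L^2$ that we can query, $f=\sum_ia_i\relu(u_i^\top x)$ is any member of $\F_k$, and $\zeta=\Lnorm{g-f}$. For even $n\geq2$, let $\kappa_n=(-1)^{n/2-1}(n-3)!!/\sqrt{2\pi}$, with $(-1)!!=1$.

\begin{lemma}[Observable moments]
\label{lem:moments}
Let $n\geq2$ be even and let $Q$ be a real tensor of order $n$ with $\norm Q\leq1$. Then $\psi_Q=\kappa_n^{-1}\operatorname{Re}\inner{Q}{(X+\ii Z)^{\otimes n}}$ is a test of size $C^n$, and
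\[
 \E[g(X)\psi_Q]=\sum_ia_i\inner{Q}{u_i^{\otimes n}}+\inner{Q}{E_n}.
\]
The tensors $E_n$ do not depend on $Q$, and $\sum_{j=1}^{t+1}\norm{E_{2j}}\leq C_0t^{7/4}\zeta$ for all $t\geq1$, with $C_0$ universal.
\end{lemma}

\begin{proof}
Let $\He_n(x)=\E_Z(x+\ii Z)^{\otimes n}$ be the Hermite tensor. We use the standard Hermite and Wick identities~\cite{janson}: the spaces $\mathcal H_n=\{\inner{P}{\He_n}\}$, where $P$ ranges over real tensors of order $n$, are mutually orthogonal in $L^2$, and for every order $n$
\begin{equation}
 \Lnorm{\inner{P}{\He_n}}^2\leq n!\,\norm P^2,\qquad
 \E|\inner{P}{(X+\ii Z)^{\otimes n}}|^2\leq2^nn!\,\norm P^2,
 \label{eq:wick}
\end{equation}
with equality for symmetric $P$. Stirling's formula gives, for even $n$,
\[
 n!/\kappa_n^2=2\pi(n-1)^2\,n!!/(n-1)!!\leq Cn^{5/2}.
\]
Taking $P=Q\otimes Q$ in \eqref{eq:wick}, we get $\E\psi_Q^4\leq4^n(2n)!/\kappa_n^4\leq16^n(n!/\kappa_n^2)^2\leq C^n$.

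For a unit vector $u$, the component of $X+\ii Z$ orthogonal to $u$ is independent of the component along $u$, and its positive tensor powers have mean zero. Hence $\E[\relu(u^\top X)\He_n(X)]$ is $u^{\otimes n}$ times its value in dimension one. Two integrations by parts show that this value is $\He_{n-2}(0)/\sqrt{2\pi}=\kappa_n$. This proves the identity with $E_n=\kappa_n^{-1}\E[(g-f)(X)\He_n(X)]$.

Let $\zeta_n$ be the norm of the projection of $g-f$ onto $\mathcal H_n$. Pairing $E_n$ with unit tensors and using \eqref{eq:wick} gives $\norm{E_n}\leq Cn^{5/4}\zeta_n$. Since $\sum_n\zeta_n^2\leq\zeta^2$, Cauchy--Schwarz gives the last assertion.
\end{proof}

\subsection{Compressed tensor powers}
Fix an integer $t\geq1$ and a precision $\eta\in(0,1]$. We replace $z^{\otimes t}$ by a vector of at most $k$ polynomials. Start with $\phi_0=1$. For $j=1,\ldots,t+1$, put
\[
 \widetilde\phi_j(z)=\phi_{j-1}(z)\otimes z,\qquad
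 M_j=\sum_ia_i\widetilde\phi_j(u_i)\widetilde\phi_j(u_i)^\top,\qquad
 \phi_j(z)=R_j^\top\widetilde\phi_j(z).
\]
The columns of $R_j$ are orthonormal eigenvectors for the $k$ largest eigenvalues of a symmetric estimate $\widehat M_j$ of $M_j$. If the matrix has at most $k$ rows, we keep a full eigenbasis.

The estimate is obtained as follows. By induction, $\widetilde\phi_j(z)=U_j^\top z^{\otimes j}$, where $U_j$ has at most $kd$ orthonormal columns; indeed $U_1=I_d$ and $U_{j+1}=(U_jR_j)\otimes I_d$. For each entry on or above the diagonal, query $\psi_Q$ with tolerance $\eta/((t+1)kd)$, where $Q$ is the tensor product of the two corresponding columns of $U_j$. Here $\inner{Q}{z^{\otimes2j}}$ is a product of two coordinates of $\widetilde\phi_j(z)$, so the recursion evaluates the test in $O(jk^2d)$ operations without forming $U_j$. By Lemma~\ref{lem:moments}, exact answers would give $M_j+U_j^\top E_{2j}U_j$, with $E_{2j}$ viewed as a square matrix.

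Call any number $\Delta\geq C_0t^{7/4}\zeta+\eta$ an \emph{error level}. It is used only in the analysis. If the queries are answered within tolerance, then
\begin{equation}
 \sum_{j=1}^{t+1}\Delta_j\leq\Delta,\qquad\text{where }\Delta_j=\norm{\widehat M_j-M_j}.
 \label{eq:error}
\end{equation}
Write $\phi=\phi_t$, and note that $\norm{\phi(u)}\leq1$ for unit $u$.

\begin{lemma}[Preservation of inner products]
\label{lem:compression}
Under \eqref{eq:error}, every atom $u_i$ satisfies
\[
 a_i\sum_la_l\bigl((u_i^\top u_l)^t-\phi(u_i)^\top\phi(u_l)\bigr)^2\leq4\Delta^2.
\]
\end{lemma}

\begin{proof}
Let $F_j$ have columns $\sqrt{a_l}\,\widetilde\phi_j(u_l)$, and let $\Pi_j=I-R_jR_j^\top$. The matrix $M_j=F_jF_j^\top$ has rank at most $k$, so by Weyl's inequality the discarded eigenvalues of $\widehat M_j$ are at most $\Delta_j$. Therefore
\[
 \norm{F_j^\top\Pi_jF_j}_\op=\norm{\Pi_jM_j\Pi_j}_\op\leq2\Delta_j.
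\]
The matrices with entries $\Gamma_j(i,l)=\sqrt{a_ia_l}\,\bigl((u_i^\top u_l)^j-\phi_j(u_i)^\top\phi_j(u_l)\bigr)$ satisfy $\Gamma_0=0$ and
\[
 \Gamma_j(i,l)=(u_i^\top u_l)\,\Gamma_{j-1}(i,l)+(F_j^\top\Pi_jF_j)(i,l).
\]
Since $|u_i^\top u_l|\leq1$, step $j$ increases the Euclidean norm of each row by at most $2\Delta_j$. Row $i$ of $\Gamma_t$ thus has norm at most $2\Delta$.
\end{proof}

\section{Scored directions from two eigenvectors}
\label{sec:decoder}
From now on, set
\[
 \theta=1/24,\qquad \beta=\theta^2/12,\qquad t=2\beta^{-2}\lceil\log_2(8k/\eta)\rceil.
\]
Then $t\geq4$, $(1-\beta)^t\leq\eta$, and $2ke^{-\beta^2t/2}\leq1/4$. For a vector $p$ of the same dimension as $\phi$, a $d\times d$ matrix $A$, and $s\in[0,1]$, define
\begin{align*}
 \Lambda_s(p,A)&=\sum_la_l\,(p^\top\phi(u_l))^2\,(u_l^\top Au_l-1+s)\\
 &=\inner{M_{t+1}}{pp^\top\otimes A}-(1-s)\,p^\top R_t^\top M_tR_tp.
\end{align*}
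Let $\widehat\Lambda_s$ be the last expression with $\widehat M_t,\widehat M_{t+1}$ in place of $M_t,M_{t+1}$. For a unit vector $v$ and $\norm p\leq1$, the definition and \eqref{eq:error} give
\begin{equation}
 \begin{gathered}
 \Lambda_s(p,vv^\top)=\sum_la_l\,(p^\top\phi(u_l))^2\,\bigl(s-D(v,u_l)^2\bigr),\\
 |\widehat\Lambda_s(p,vv^\top)-\Lambda_s(p,vv^\top)|\leq\Delta.
 \end{gathered}
 \label{eq:certificate}
\end{equation}
The sum can be positive only if some atom lies within $\sqrt s$ of $v$.

One \emph{trial} consists of three steps.
\begin{enumerate}
\item Draw a $d\times d$ matrix $\Omega$ with independent $\N(0,1/t)$ entries.
\item Choose $p$ to maximize $\widehat\Lambda_{2\beta}(p,\Omega)$ over $\norm p\leq1$.
\item Return a unit vector $v$ maximizing $\widehat\Lambda_{3\beta}(p,vv^\top)$. The maximum is the \emph{score} of $v$.
\end{enumerate}
Steps 2 and 3 each compute a leading eigenvector of a symmetric matrix, except that $p=0$ if the form in step 2 is negative definite. If $\Omega$ were $u_iu_i^\top$, step 2 would concentrate the weights $(p^\top\phi(u_l))^2$ near $u_i$. Up to a small error, that step depends on $\Omega$ only through the at most $k$ numbers $u_l^\top\Omega u_l$. This is why a random matrix can stand in for $u_iu_i^\top$ with probability independent of $d$.

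\begin{proposition}[Scored list]
\label{prop:list}
Fix estimates satisfying \eqref{eq:error}, let $\omega\in(0,1)$, and run $2^{t+1}\lceil\log_2(k/\omega)\rceil$ independent trials.
\begin{enumerate}
\item[(i)] Every output with score greater than $\Delta$ is within distance $\theta$ of an atom.
\item[(ii)] With probability at least $1-\omega$, every atom of weight greater than $40\Delta/\beta$ is within distance $\theta$ of an output with score greater than $\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{eq:certificate}, because $\sqrt{3\beta}\leq\theta$. For (ii), fix $u=u_i$ with $a_i>40\Delta/\beta$. By a union bound over the atoms, it suffices to show that one trial succeeds for $u$ with probability at least $2^{-t-1}$.

\emph{A good choice of $p$ exists.} Put $p_0=\phi(u)$ and $h_l=p_0^\top\phi(u_l)$. Since $a_i\geq4\Delta$, Lemma~\ref{lem:compression} gives
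\[
 \sum_la_l\bigl((u^\top u_l)^t-h_l\bigr)^2\leq\Delta.
\]
The term $l=i$ shows that $h_i\geq1/2$. If $D(u,u_l)^2>\beta$, then $(u^\top u_l)^{2t}\leq(1-\beta)^t\leq\Delta$, so the sum of $a_lh_l^2$ over these atoms is at most $2\Delta+2\Delta$. Only these atoms contribute negatively to $\Lambda_\beta(p_0,uu^\top)$. Hence
\begin{equation}
 \Lambda_\beta(p_0,uu^\top)\geq\beta a_i/4-4\Delta>6\Delta.
 \label{eq:peak}
\end{equation}

\emph{The random matrix imitates $uu^\top$.} Let $K$ be the set of $d\times d$ matrices $A$ such that
\[
 \max_l|u_l^\top Au_l|\leq\beta
 \qquad\text{and}\qquad
 \max_{\norm y\leq1}|\inner{\widehat M_{t+1}-M_{t+1}}{yy^\top\otimes A}|\leq\Delta.
\]
Each $u_l^\top\Omega u_l$ is $\N(0,1/t)$, so $\Omega$ violates the first condition with probability at most $2ke^{-\beta^2t/2}\leq1/4$. The pairing in the second condition is $y^\top N(A)y$, where $N(A)$ is the contraction of $\widehat M_{t+1}-M_{t+1}$ with $A$ in its two $\R^d$ indices. We have $\E\norm{N(\Omega)}^2=\Delta_{t+1}^2/t\leq\Delta^2/4$, so by Markov's inequality this condition also fails with probability at most $1/4$. Thus $\Prob(\Omega\in K)\geq1/2$. Shifting the Gaussian density and using $K=-K$ gives the standard bound
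\[
 \Prob(\Omega-uu^\top\in K)=e^{-t/2}\,\E\bigl[\one_K(\Omega)\cosh(t\,u^\top\Omega u)\bigr]\geq\tfrac12e^{-t/2}\geq2^{-t-1}.
\]

\emph{On this event the trial succeeds.} Let $\norm y\leq1$. By \eqref{eq:certificate} and the second condition, $\widehat\Lambda_{2\beta}(y,\Omega)$ is within $2\Delta$ of $\Lambda_{2\beta}(y,\Omega)$. The first condition then yields
\[
 \Lambda_\beta(y,uu^\top)-2\Delta\ \leq\ \widehat\Lambda_{2\beta}(y,\Omega)\ \leq\ \Lambda_{3\beta}(y,uu^\top)+2\Delta.
\]
Apply the lower bound to $p_0$ and the upper bound to the maximizer $p$. With \eqref{eq:peak}, this gives $\Lambda_{3\beta}(p,uu^\top)>2\Delta$. The score of $v$ is at least $\widehat\Lambda_{3\beta}(p,uu^\top)>\Delta$, and so $\Lambda_{3\beta}(p,vv^\top)>0$ as well. Adding the two positive quantities gives
\[
 \sum_la_l\,(p^\top\phi(u_l))^2\,\bigl(6\beta-D(u,u_l)^2-D(v,u_l)^2\bigr)>0.
\]
Some $l$ therefore has $D(u,u_l)^2+D(v,u_l)^2<6\beta$, and the triangle inequality gives $D(u,v)\leq\sqrt{12\beta}=\theta$.
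\end{proof}

We refer to the compression followed by these trials as the \emph{list procedure}. It does not use $\zeta$ or $\Delta$.

\section{Gaussian localization and refinement by score}
\label{sec:localization}
We return to the conditional mean $g$ and fix a best approximation $f\in\F_k$, so that $\zeta^2=\mathcal A_k$.

\subsection{Localization around one center}
For $w\in\sphere$ and $\rho\in(0,1]$, write
\[
 T=\rho ww^\top+(I-ww^\top),\qquad S=\rho T^{-1}=ww^\top+\rho(I-ww^\top).
\]
By homogeneity, $f\circ T$ belongs to $\F_k$. Its atoms are $v_i=Tu_i/\norm{Tu_i}$, and its weights are $a_i\norm{Tu_i}\in[\rho a_i,a_i]$.

\begin{lemma}[Change of measure]
\label{lem:localization}
We have $\Lnorm{g\circ T-f\circ T}\leq\zeta/\sqrt\rho$. A query to $g\circ T$ of size $\mu$ can be answered by one query to $g$ of size $\mu/\rho^3$ and the same tolerance.
\end{lemma}

\begin{proof}
Put $\tau(x)=(\rho^{-2}-1)(w^\top x)^2$. The law of $TX$ has density $\rho^{-1}e^{-\tau(x)/2}\leq\rho^{-1}$ relative to the law of $X$, which proves the first claim. Let $\chi$ be the sum of the squares of two new standard Gaussians, so that $\Prob(\chi\geq\tau(x))=e^{-\tau(x)/2}$. Given a test $\psi$, set $\psi'=\rho^{-1}\one\{\chi\geq\tau(X)\}\,\psi(T^{-1}X,Z)$. Then $\E[g(X)\psi']=\E[g(TX)\psi]$ and $\E(\psi')^4=\rho^{-3}\E\psi^4$.
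\end{proof}

Call a unit vector $v$ \emph{admissible} if $\norm{Sv}^2\geq1/3$.

\begin{lemma}[Return to the original coordinates]
\label{lem:inverse}
Suppose $D(v,v_i)\leq\theta$. If $D(u_i,w)\leq\rho$, then $v$ is admissible. If $v$ is admissible, then $D(Sv/\norm{Sv},u_i)\leq\rho/6$.
\end{lemma}

\begin{proof}
Note that $Sv_i=\rho u_i/\norm{Tu_i}$. Since $0\preceq S^2\preceq I$,
\[
 \bigl|\norm{Sv}^2-\norm{Sv_i}^2\bigr|=|\inner{S^2}{vv^\top-v_iv_i^\top}|\leq\theta.
\]
If $D(u_i,w)\leq\rho$, then $\norm{Tu_i}^2\leq2\rho^2$, so $\norm{Sv_i}^2\geq1/2$ and $v$ is admissible. If $v$ is admissible, then $\norm{Sv}$ and $\norm{Sv_i}$ are both at least $1/2$. The parallelogram spanned by $v$ and $v_i$ has area $D(v,v_i)$. The singular values of $S$ are $1,\rho,\ldots,\rho$, so $S$ multiplies areas by at most $\rho$. The sine of the angle between $Sv$ and $Sv_i$ is therefore at most $4\rho\theta=\rho/6$.
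\end{proof}

\subsection{The refinement algorithm}
Let $W_0$ consist of one arbitrary unit vector. For $\ell=0,\ldots,L-1$, put $\rho=2^{-\ell}$ and proceed as follows.
\begin{enumerate}
\item For each $w\in W_\ell$, run the list procedure on $g\circ T$. For each admissible output $v$, add $Sv/\norm{Sv}$ to a common pool, with the score of $v$.
\item Scan the pool in order of decreasing score. Keep a point if it is farther than $\rho/3$ from all points kept so far, and stop if $k$ points have been kept. These points form $W_{\ell+1}$.
\end{enumerate}
There are at most $kL$ calls, and $W=W_0\cup\cdots\cup W_L$ has at most $1+kL$ points. For the analysis, set
\[
 \Delta=C_0t^{7/4}\zeta+\eta,\qquad \gamma=40\Delta/\beta.
\]
By Lemma~\ref{lem:localization}, $\Delta/\sqrt\rho$ is an error level for every call in round $\ell$. A call \emph{succeeds} if its queries are answered within tolerance and the event in Proposition~\ref{prop:list}(ii) occurs for this level.

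\begin{proposition}[Multiscale cover]
\label{prop:cover}
Suppose all calls succeed. For every atom $u_i$ and every $\ell<L$,
\begin{equation}
 D(u_i,W_\ell)\leq2^{-\ell}\ \text{ and }\ a_i2^{-3\ell/2}>\gamma
 \quad\Longrightarrow\quad D(u_i,W_{\ell+1})\leq2^{-\ell-1}.
 \label{eq:step}
\end{equation}
Consequently, $\sum_ia_iD(u_i,W)^{3/2}\leq k\gamma+2^{-L}$.
\end{proposition}

\begin{proof}
Put $\rho=2^{-\ell}$, and call a point of the pool \emph{reliable} if its score exceeds $\Delta/\sqrt\rho$. By Proposition~\ref{prop:list}(i) and Lemma~\ref{lem:inverse}, each reliable point is within $\rho/6$ of an atom of $f$.

Under the hypothesis of \eqref{eq:step}, choose $w\in W_\ell$ within $\rho$ of $u_i$. In the call at $w$, the atom $v_i$ has weight at least $\rho a_i>\gamma/\sqrt\rho$. By Proposition~\ref{prop:list}(ii) and Lemma~\ref{lem:inverse}, the pool contains a reliable point $z$ within $\rho/6$ of $u_i$. All kept points that precede $z$ in the order are reliable. If one of them is within $\rho/3$ of $z$, it is within $\rho/2$ of $u_i$. Otherwise these points and $z$ are pairwise more than $\rho/3$ apart, so no two of them are within $\rho/6$ of the same atom. Then fewer than $k$ points were kept before $z$, and $z$ is kept. This proves \eqref{eq:step}.

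For each $i$, take the largest $\ell\leq L$ with $D(u_i,W_\ell)\leq2^{-\ell}$; the value $\ell=0$ always qualifies. If $\ell=L$, then $a_iD(u_i,W)^{3/2}\leq a_i2^{-L}$. If $\ell<L$, then \eqref{eq:step} forces $a_iD(u_i,W)^{3/2}\leq a_i2^{-3\ell/2}\leq\gamma$. Now sum over $i$.
\end{proof}

\section{Agnostic learning by a convex surrogate}
\label{sec:agnostic}

\subsection{The surrogate}
Let $w_1,\ldots,w_m$ list the vectors $\pm w$ for $w\in W$; we call them \emph{gates}. Let $\Q$ be the set of $q=(q_1,\ldots,q_m)\in(\R^d)^m$ with $\sum_j\norm{q_j}\leq1$, and define
\begin{gather*}
 H_q(x)=\sum_j\relu(q_j^\top x),\qquad
 G_q(x)=\sum_j(q_j^\top x)\,\one\{w_j^\top x>0\},\\
 J(q)=\Lnorm{g-G_q}^2+\Lnorm{H_q-G_q}^2.
\end{gather*}
For every $q\in\Q$, normalizing the nonzero blocks shows that $H_q\in\F_m$, and the triangle inequality gives
\begin{equation}
 \Lnorm{g-H_q}^2\leq2J(q).
 \label{eq:upper}
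\end{equation}

\begin{lemma}[Convexity and comparison]
\label{lem:surrogate}
The function $J$ is convex, and $\min_\Q J\leq2\zeta^2+3\nu^2$, where $\nu=\sum_ia_iD(u_i,W)^{3/2}$.
\end{lemma}

\begin{proof}
For fixed $x$, the value $G_q(x)$ is linear in $q$, while $H_q(x)-G_q(x)$ is convex in $q$ and nonnegative. The square of a nonnegative convex function is convex, so $J$ is convex.

Assign each atom to a gate $w_{j(i)}$ at an angle $\alpha_i\in[0,\pi/2]$ with $\sin\alpha_i=D(u_i,W)$, and put $q_j=\sum_{i:j(i)=j}a_iu_i$. Then $q\in\Q$. Since $\relu$ is subadditive,
\[
 G_q\leq H_q\leq f\quad\text{everywhere}.
\]
Moreover $f-G_q=\sum_ia_ir_i$, where $r_i(x)=\relu(u_i^\top x)-(u_i^\top x)\one\{w_{j(i)}^\top x>0\}$. Up to a null set, $r_i(x)$ equals $|u_i^\top x|$ on the two wedges of angle $\alpha_i$ where $u_i^\top x$ and $w_{j(i)}^\top x$ have opposite signs, and vanishes elsewhere. In polar coordinates,
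\[
 \Lnorm{r_i}^2=\frac2\pi\int_0^{\alpha_i}\sin^2\alpha\,d\alpha\leq\frac{2\alpha_i}\pi\sin^2\alpha_i\leq\sin^3\alpha_i.
\]
Hence $\Lnorm{H_q-G_q}\leq\Lnorm{f-G_q}\leq\nu$, and $J(q)\leq(\zeta+\nu)^2+\nu^2\leq2\zeta^2+3\nu^2$.
\end{proof}

\subsection{Minimization from queries}
Section~\ref{sec:conditional} will also use the subset $\Q_0=\{(c_jw_j)_j:c_j\geq0,\ \sum_jc_j\leq1\}$ of $\Q$.

\begin{lemma}[Approximate minimization]
\label{lem:fit}
Suppose $\Lnorm g^2\leq B_0$ with $B_0\geq1$. For any $m$ gates and for $\Q'\in\{\Q,\Q_0\}$, one can compute a point $q\in\Q'$ such that $J(q)\leq\min_{\Q'}J+\eps$ whenever the queries are answered within tolerance. The number of operations and the number, sizes, and inverse tolerances of the queries are $\poly(d,m,B_0,\eps^{-1})$.
\end{lemma}

\begin{proof}
We use projected subgradient descent. A subgradient of $J$ at $q\in\Q$ has $j$th block
\[
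 2\,\E\Bigl[\Bigl((G_q-g)\one\{w_j^\top X>0\}+(H_q-G_q)\bigl(\one\{q_j^\top X>0\}-\one\{w_j^\top X>0\}\bigr)\Bigr)X\Bigr],
\]
with all functions evaluated at $X$. Since $|G_q(x)|$ and $H_q(x)$ are at most $\norm x$, each coordinate takes one query to $g$ and one to the constant function $1$, both of size $\poly(d)$. Lemma~\ref{lem:query} with $Y=1$ answers the second kind. Estimate the subgradient to Euclidean error $\eps/4$. The bounds $\Lnorm{G_q},\Lnorm{H_q}\leq1$ and $\norm{\E[h(X)X]}\leq\Lnorm h$ show that the estimate has norm at most $b=9\sqrt{mB_0}$.

Start at zero and take $N=\lceil4b^2/\eps^2\rceil$ projected steps with step size $\lambda=\eps/(2b^2)$. For a minimizer $q^*$, the iterates satisfy
\[
 J(q^{(n)})-J(q^*)\leq\frac{\norm{q^{(n)}-q^*}^2-\norm{q^{(n+1)}-q^*}^2}{2\lambda}+\frac{\lambda b^2}2+\frac\eps2.
\]
The last term accounts for the estimation error, as $\Q$ has diameter two. By telescoping and convexity, the average of $q^{(0)},\ldots,q^{(N-1)}$ is within $\eps$ of the minimum. Each projection reduces to projecting $(\norm{q_j})_j$, or $(w_j^\top q_j)_j$ in the case of $\Q_0$, onto $\{c\geq0:\sum_jc_j\leq1\}$, which is done by sorting and thresholding.
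\end{proof}

\subsection{The risk bound and the complexity}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
It suffices to obtain additive error $C\eps$, since we may then replace $\eps$ by $\eps/C$. Take
\[
 \eta=(\eps/k)^3,\qquad L=\lceil\log_2(2/\eps)\rceil,
\]
so that $t=O(\log(2k/\eps))$. Run the refinement, apply Lemma~\ref{lem:fit} on $\Q$, and return $H=H_q$. In every run, $H\in\F_m$ with $m\leq2(1+kL)$.

If all calls succeed, Proposition~\ref{prop:cover} gives $\nu\leq Ckt^{7/4}\zeta+C\eps$. If the fitting queries are also accurate, then \eqref{eq:upper} and Lemmas~\ref{lem:surrogate} and~\ref{lem:fit} give
\[
 \mathcal R(H)-\mathcal V=\Lnorm{g-H}^2\leq2(2\zeta^2+3\nu^2+\eps)\leq Ck^2t^{7/2}\mathcal A_k+C\eps.
\]

Let $B_0\geq1$ be a known bound on $\Lnorm g^2$. Both $C^t$ and $2^L$ are polynomial in $k$ and $\eps^{-1}$. Hence the number of queries, their sizes and inverse tolerances, and the cost of evaluating a test are all at most a fixed polynomial $P(d,k,B_0,\eps^{-1})$, whatever the earlier answers were. Answer each query from fresh examples, and use $\omega=\delta/(P+kL)$ in Lemma~\ref{lem:query} and Proposition~\ref{prop:list}. Conditionally on the past, each query fails with probability at most $\omega$, and so does each batch of trials that follows accurate answers. The total failure probability is at most $\delta$. The numbers of samples and operations are at most
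\begin{equation}
 B\cdot\poly(d,k,B_0,\eps^{-1},\log(2/\delta)).
 \label{eq:cost}
\end{equation}
By Jensen's inequality we may take $B_0=B$.
\end{proof}

\section{Smaller width in the conditional-mean model}
\label{sec:conditional}

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
Now $g=f$, so $\zeta=0$ and $\gamma\leq C\eta$. Run the refinement with the parameters of Section~\ref{sec:proof}. Use as gates only $\pm w_1,\ldots,\pm w_s$, where $W_L=\{w_1,\ldots,w_s\}$, and apply Lemma~\ref{lem:fit} on $\Q_0$. Let $h=H_q$, or $h=0$ if $s=0$. The failure probability is bounded as before. Since $\Lnorm f\leq1$, we may take $B_0=1$ and $B=1+\sigma^2$ in \eqref{eq:cost}.

Suppose nothing fails. By induction from \eqref{eq:step}, every atom with $a_i>\gamma2^{3L/2}$ has $D(u_i,W_L)\leq\eps/2$, and is therefore within Euclidean distance $\eps$ of a gate. The other atoms have total weight at most $k\gamma(4/\eps)^{3/2}\leq C\eps$. Move each atom of the first kind to its nearest gate and delete the others. Since $\Lnorm{\relu(u^\top x)-\relu(w^\top x)}\leq\norm{u-w}$, the resulting network is within $C\eps$ of $f$ in $L^2$, and its parameters lie in $\Q_0$. On $\Q_0$ we have $G_q=H_q$, so $J(q)=\Lnorm{f-H_q}^2$. Thus $\Lnorm{f-h}^2\leq C\eps$, and we rescale $\eps$.

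It remains to reduce the width. If $c_j^\pm\geq0$ is the weight of $\pm w_j$, then
\[
 2h(x)=\sum_j(c_j^++c_j^-)\,|w_j^\top x|+\Bigl(\sum_j(c_j^+-c_j^-)w_j\Bigr)^{\!\top}x.
\]
Both $h$ and its total weight are determined by the $s$ sums $c_j^++c_j^-$ and the vector in parentheses. These form a linear map of $c\in\R^{2s}$ of rank at most $s+r$. While more than $s+r$ coordinates of $c$ are positive, choose a nonzero kernel vector supported on them and move along it until the first of them vanishes. This must occur, because the entries of a kernel vector sum to zero. After at most $s$ such moves, the same function is represented as a member of $\F_{s+r}$.
\end{proof}

\section{Discussion}
The smaller approximation factor has two sources. Lemma~\ref{lem:compression} controls the compression error one atom at a time through operator norms, which avoids the factor $\sqrt k$ in a trace bound. Lemma~\ref{lem:moments} uses the orthogonality of different Hermite degrees, which saves a factor $\sqrt t$. Both gains are squared in the risk.

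As in~\cite{zheng}, the exponents in the running time are universal but very large; here they come from $t\asymp\beta^{-2}\log(2k/\eps)$. We have not revisited the supplementary results of~\cite{zheng} on two-sided direction recovery and confidence amplification. Our proof uses positivity of the weights in the factorization of $M_j$, in the certificate \eqref{eq:certificate}, and in the comparison $G_q\leq H_q\leq f$. An extension to signed weights would have to replace all three steps.

\begin{thebibliography}{99}
\bibitem{cqw}
Y.~Cao, H.~Qi, and H.~Wang.
Learning mixtures of linear regressions in polynomial time.
arXiv:2612.50967.

\bibitem{ddwz}
I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis.
Learning positive linear combinations of ReLUs in fully polynomial time.
arXiv:2610.32940, 2026.

\bibitem{dk}
I.~Diakonikolas and D.~M. Kane.
Implicit high-order moment tensor estimation and learning latent variable models.
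In \emph{FOCS}, 2025. arXiv:2411.15669.

\bibitem{dkktz}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Agnostic proper learning of halfspaces under Gaussian marginals.
In \emph{COLT}, 2021.

\bibitem{dks}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Learning geometric concepts with nasty noise.
In \emph{STOC}, 2018.

\bibitem{hsss}
S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer.
Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors.
In \emph{STOC}, 2016. arXiv:1512.02337.

\bibitem{janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{lasserre}
J.~B. Lasserre.
A new look at nonnegativity on closed sets and polynomial optimization.
\emph{SIAM Journal on Optimization}, 21(3):864--885, 2011.

\bibitem{liuli}
A.~Liu and J.~Li.
Clustering mixtures with almost optimal separation in polynomial time.
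In \emph{STOC}, 2022.

\bibitem{liuyan}
Z.~Liu and Y.~Yan.
Learning ReLU networks with few negative output weights in polynomial time.
arXiv:2612.46329.

\bibitem{mss}
T.~Ma, J.~Shi, and D.~Steurer.
Polynomial-time tensor decompositions with sum-of-squares.
In \emph{FOCS}, 2016. arXiv:1610.01980.

\bibitem{mishkin}
A.~Mishkin, A.~Sahiner, and M.~Pilanci.
Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions.
In \emph{ICML}, 2022.

\bibitem{zheng}
Z.~Zheng.
Polynomial learning of positive ReLU networks under Gaussian inputs.
arXiv:2610.25116, 2026.
\end{thebibliography}
\end{document}
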